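\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\tolL}{\Delta^{\mathrm{L}}}
\newcommand{\tolU}{\Delta^{\mathrm{U}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}

\title{Limits of Dampers Built from FIFO Queues in Time-Sensitive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A damper removes delay jitter by holding each packet for a time carried in its header, up to a tolerance $w$. Known jitter bounds take this tolerance as given. We study how small it can be when the damper stores packets in $k\ge2$ FIFO queues, moves them one at a time, and must accept headers in $[0,J]$ in any order, as happens behind elements that reorder packets. Let $N=J/w$. If moves take no time, the optimal worst-case number of passes of a packet through the queues is $\Theta(N^{1/k}+\log N/\log k)$, with absolute constants. The lower bound holds even if the controller knows the future and packets are at least $w$ apart. In particular, the least $m$ such that $m$ queues and $m$ passes suffice is $(1+o(1))\ln N/\ln\ln N$. Hierarchical timing wheels are not optimal: their queues and passes add up to at least $\log_2N$, and they lose a factor of order $k$ in passes when $k\le\ln N/\ln\ln N$. When moves take time, we prove a lower bound of the same order on the number of moves per interval of length $w$. For traffic of bounded load, we meet it within a factor $O(\min\{k,1+\log N^{1/k}\})$, and within a constant factor with twice as many queues. The dampers that we construct have no per-flow state and use only their local clock, so the known jitter bounds for non-ideal clocks apply to them.
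\end{abstract}

\section{Introduction}\label{sec:intro}

Time-sensitive networks carry control, avionics and media traffic that needs bounds on delay and on delay jitter. Dampers \cite{verma,rcsp,cruz} are one way to obtain low jitter. Upstream elements write in each packet how early it is, and the damper holds the packet for that long.

Mohammadpour and Le Boudec \cite{ML} classified the existing dampers and computed their residual jitter with non-ideal clocks. Their bound is the sum of the uncompensated jitter, the header errors, a clock term, and the \emph{tolerance} $w$, which is the width of the interval in which the damper may release a packet. The bound is tight for a given tolerance. In their local-area example, the tolerance accounts for $1~\mu$s out of $1.26~\mu$s. The main way to improve such a bound is therefore to build a finer damper.

The designs covered in \cite{ML} show two extremes. A head-of-line damper has a single FIFO queue. It is accurate when packets arrive in order, but behind a non-FIFO element a damper that keeps the order of arrival can give back all the jitter that it should remove \cite[Theorem 5]{ML}. A calendar damper accepts packets in any order, but has one queue per time step. If headers range up to $J$, it needs about $N=J/w$ queues. Between these extremes, a damper could use a few queues and pass each packet through them several times, as a timing wheel does \cite{wheels}. We ask what the best such damper can achieve.

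We consider all dampers that store packets in $k$ FIFO queues and move them one at a time, with an arbitrary controller. Headers may come in any order. For $k\ge2$ and $N\ge3$ we obtain the following results.
\begin{itemize}
\item If no packet makes more than $s\ge3$ passes, then
\[ w>\frac{J}{14\min\{k^s,s^k\}} \]
(Theorem~\ref{thm:passes}).
\item If moves take no time, $O(N^{1/k}+\log_kN)$ passes suffice (Theorem~\ref{thm:ideal}). This matches the lower bound up to an absolute constant, for all $k$ and $N$. Timing wheels, and all other designs that only send packets forward, need $\Omega(k)$ times more passes when $k\le\ln N/\ln\ln N$ (Corollary~\ref{cor:passes}).
\item Whatever its number of passes, a damper must be able to make $\Omega(N^{1/k}+\log_kN)$ moves in time $w$ (Theorem~\ref{thm:speed}).
\item For traffic of bounded load, a second construction, with evenly spaced moves, comes within a factor $O(\min\{k,1+\log N^{1/k}\})$ of both lower bounds (Theorem~\ref{thm:paced}). In particular, queues, passes and speed can all be $O(\log N/\log\log N)$, which is the optimal order for their maximum (Corollary~\ref{cor:speed}). We do not know whether the factor can be removed for all $k$.
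\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:sys} defines the model. The lower bounds are in Section~\ref{sec:lower}, and the two constructions are in Sections~\ref{sec:ideal} and~\ref{sec:paced}. Section~\ref{sec:eval} gives numerical values and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Related Works}\label{sec:related}

Holding a packet for its earliness goes back to Verma, Zhang and Ferrari \cite{verma}, and the word damper to Cruz \cite{cruz}. Rate-controlled static priority (RCSP) \cite{rcsp} implements the damper with a calendar of linked lists. Grigorjew et al.\ \cite{jcats} use a FIFO queue of which only the head is examined. Naghmouchi et al.\ \cite{dldn} use gate-controlled queues. In these three designs a packet makes at most one pass. Eckert, Clemm and Bryant \cite{glbf} describe a damper based on a push-in first-out (PIFO) queue, which is outside our model. We know of no earlier lower bound on the tolerance of dampers that recirculate packets.

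The standard way to cover a long time range with few queues is the hashed or hierarchical timing wheel of Varghese and Lauck \cite{wheels}, in which an item descends from coarse buckets to fine ones. Among packet schedulers, Gearbox \cite{gearbox} uses a hierarchy of FIFO queues and accepts errors in departure times, and Sifter \cite{sifter} adds a small PIFO. Cheng et al.\ \cite{cheng} optimize optical buffers with a limited number of recirculations, where fibers have fixed delays and are visited in a fixed order.

Sorting with networks of queues was studied by Tarjan \cite{tarjan}. That a reversed sequence needs distinct routes is a classical observation in this subject, and it underlies our $\log_kN$ terms. The exponent $1/k$ appears in the work of H\"uhne \cite{huhne}: a Turing machine with $k$ queues needs time $t^{1+1/k}$, up to polylogarithmic factors, to simulate on-line $t$ steps of one with $k+1$ queues; see also \cite{petersen}. Our use of $k+1$ time scales against $k$ queues is in the same spirit. Those results concern total running time for fixed $k$. Here every packet has a deadline, and the dependence on $k$ is what separates optimal dampers from timing wheels.

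The closest idea to our constructions is the off-line algorithm of Munro, Peng, Wild and Zhang \cite{munro} for tournament heaps. It places items in buckets by the time of their next access, and refills a sorted queue in each bucket by multiway sorting. It works on trees with pointers and has no deadlines. Our constructions must find the sorting space, and the time to sort, within a fixed budget of FIFO queues. They use two standard tools: radix sorting \cite{knuth}, and earliest-deadline-first (EDF) scheduling with its busy-interval analysis \cite{liu,baruah}.

\section{System Model}\label{sec:sys}

\subsection{Terminology}

We use the notion of damper with tolerances from \cite{ML}. Times are read on the local clock of the damper. An \emph{input} is a finite set of packets. A packet arrives at time $Q$ with a header $H\in[0,J]$, and its theoretical eligibility time is $\tilde E=Q+H$. A damper meets the tolerances $\tolL,\tolU\ge0$ if it releases every packet at a time $E$ with
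\begin{equation}\label{eq:tol}
\tilde E-\tolL\le E\le\tilde E+\tolU .
\end{equation}
We set $w=\tolL+\tolU>0$ and $N=J/w$, and we assume $N\ge3$ throughout.

\subsection{Queue-Based Dampers}

A \emph{damper with $k$ queues} stores packets only in $k$ FIFO queues of unlimited capacity. An arriving packet is either released at once or appended to a queue. A \emph{move} takes the packet at the head of a queue and either releases it or appends it to a queue, possibly the same one. Events that occur at the same instant take place in some definite order. There is no other operation on packets; in particular, they are not copied and queues are not spliced.

A \emph{pass} is one stay of a packet in a queue, so each pass ends with one move. The \emph{route} of a packet is the sequence of queues of its passes. The damper has \emph{speed} $\sigma$ if it makes at most $\sigma$ moves in every interval $[t,t+w)$. If moves are made in sequence and each takes a processing time $\phi$, the damper has speed $\ceil{w/\phi}$. The computations of the controller are not counted.

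In the lower bounds, the controller may know the whole input in advance. In the constructions it is deterministic and causal. It reads only its clock, a constant number of counters per queue, and the eligibility times of arriving packets and of packets at the heads of queues.

A damper is \emph{forward-only} if its queues can be numbered so that the numbers never decrease along a route. Single-pass dampers and feed-forward networks of queues are forward-only. So are hashed and hierarchical timing wheels with FIFO buckets: number the buckets from the coarsest level to the finest.

For $k\ge2$ we write
\[ A=\log_kN,\qquad B=N^{1/k}. \]
The constants in $O$, $\Omega$ and $\Theta$ are absolute unless we say otherwise.

\subsection{Assumptions on the Traffic}

An input has \emph{spacing} $\tau$ if any two arrival times differ by at least $\tau$, and so do any two theoretical eligibility times. It has \emph{load} $\lambda$, a positive integer, if every interval $[t,t+w)$ contains at most $\lambda$ theoretical eligibility times. An input with spacing $w$ has load $1$.

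Packets need not arrive in the order of their theoretical eligibility times. This is the situation behind a non-FIFO element, or when traffic from several paths shares a damper. The lower bounds rely on it: behind FIFO elements alone, one queue is enough \cite[Theorems 3 and 4]{ML}.

\subsection{Delay Jitter with Non-ideal Clocks}

Theorem~1 of \cite{ML} relates the tolerance to jitter in true time. Consider a block that ends in a damper satisfying \eqref{eq:tol}. Suppose that it contains $K$ jitter-compensated systems, with delay bounds that sum to $\delta$ and header errors of at most $\epsilon$ each, and other systems with total jitter $\nu$. None of them needs to be FIFO. If all clocks have stability bound $\rho$ and timing-jitter bound $\eta$, the jitter of the block is at most
\begin{equation}\label{eq:ML}
\nu+w+2K\epsilon+2\psi,
\end{equation}
where $\psi=(\rho-1)(\delta+K\epsilon+\tolU)+(K+1)\eta$. Our constructions satisfy \eqref{eq:tol} in local time, so \eqref{eq:ML} applies to them.

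Conversely, a guarantee for non-ideal clocks must also hold when the clocks are perfect and the headers exact. Take a block with one system, which may give each packet any delay in $[\delta-J,\delta]$. If the delay through the block is guaranteed to lie in an interval $[\underline D,\overline D]$ that contains $\delta$, then the damper meets the tolerances $(\delta-\underline D,\overline D-\delta)$. Our lower bounds on $w$ are thus lower bounds on $\overline D-\underline D$, whatever method of analysis is used.

\section{Lower Bounds for Queue-Based Dampers}\label{sec:lower}

We first bound the tolerance in terms of the number of passes.

\begin{theorem}\label{thm:passes}
Let $0<\tau\le w$. Suppose that a damper with $k\ge1$ queues meets its tolerances, with at most $s$ passes per packet, on every input with spacing $\tau$. Then
\begin{align}
J&\le(w+\tau)(1+k+\dots+k^s),\label{eq:routes}\\
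J&<14\,w\,\max\{s,3\}^k.\label{eq:scales}
\end{align}
If the damper is forward-only, then also
\begin{equation}\label{eq:forward}
J\le(w+\tau)\binom{k+s}{k}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:passes}. Inequalities \eqref{eq:routes} and \eqref{eq:forward} count routes. For \eqref{eq:scales}, a packet with a large header must make one long pass. This blocks its queue during the whole life of a packet with a smaller header, and the argument can be repeated $k$ times.

\begin{remark}
For $s=1$ and $\tau\to0$, \eqref{eq:routes} gives $w\ge J/(k+1)$, and this is exact. Let queue $i$ delay every packet by $iw$, send to it the headers in $(iw,(i+1)w]$, and release at once the packets with header at most $w$. Calendar dampers are thus essentially optimal among single-pass dampers.
\end{remark}

\begin{remark}
The input that proves \eqref{eq:scales} has only $k+1$ header values. It can come from $k+1$ parallel paths with constant delays. One more queue would serve it exactly, with a single pass per packet.
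\end{remark}

A damper could allow many passes to a few packets and still do little work in total. The next theorem shows that this does not lower the order of the speed that it needs.

\begin{theorem}\label{thm:speed}
Suppose that a damper with $k\ge2$ queues meets its tolerances, with speed $\sigma$, on every input with spacing $w$. Then, whatever its number of passes,
\[ N<6(3\sigma+1)^k\quad\text{and}\quad N<20\,k^{5\sigma}. \]
In particular, $\sigma\ge(A+B)/20$.
\end{theorem}

The proof is in Appendix~\ref{app:speed}.

\section{Optimal Dampers without Processing Time}\label{sec:ideal}

Let $b=\ceil{B}$. A timing wheel with one queue per level examines queue $i$ every $b^i$ time steps. A packet can spend about $b$ passes at each level, hence about $kb$ in total. The damper of this section keeps each packet at a single level, and sorts it there once. The levels are assigned so that, whenever a level has to sort, all lower levels are empty and can lend their queues.

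Take $w$ as the time unit and let $L=\ceil{\log_bN}\le k$. Number the queues from $0$ to $k-1$. The \emph{due time} of a packet is $d=\floor{\tilde E}$. If $d\le Q$, the packet is released at once. Otherwise, its \emph{level} is the largest $i\le L-1$ such that $(Q,d]$ contains a multiple of $b^i$, and it is appended to queue $i$.

Moves take place at integer times $t$, before any arrival at $t$. The \emph{rank} of $t$ is the largest $i\le L-1$ such that $b^i$ divides $t$. At a time $t$ of rank $i$, the controller does the following.
\begin{enumerate}
\item If $i=0$, it goes once through queue $0$, releases the packets due at $t$, and re-appends the others.
\item If $i\ge1$, call a packet of queue $i$ \emph{near} if $d<t+b^i$, and \emph{far} otherwise.
\begin{enumerate}
\item It goes once through queue $i$, re-appends the far packets, and feeds the near ones to a sort. The sort uses all queues other than $i,\dots,L-1$.
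\item It appends the near packets to queue $i$ in order of due time.
\item It re-appends the far packets once more, which brings the near ones to the front.
\end{enumerate}
\item For $j=1,\dots,L-1$, it releases the packets due at $t$ from the head of queue $j$.
\end{enumerate}

\begin{theorem}\label{thm:ideal}
Let $k\ge2$ and suppose that moves take no time. On every input, this damper meets the tolerances $(w,0)$ with $k$ queues and at most
\[ 2b+\max\bigl\{b+1,\ \ceil{\log_{k-1}N}\bigr\} \]
passes per packet. The logarithm is omitted when $k\le3$.
\end{theorem}

The proof, with the details of the sort, is in Appendix~\ref{app:ideal}. Together with Theorem~\ref{thm:passes}, it gives the optimal trade-off.

\begin{corollary}\label{cor:passes}
Suppose that moves take no time and that dampers must serve all inputs with spacing $w$.
\begin{enumerate}
\item For all $k\ge2$, the least worst-case number of passes with $k$ queues is
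\[ \Theta\Bigl(N^{1/k}+\frac{\log N}{\log k}\Bigr). \]
\item As $N\to\infty$, the least $m$ such that $m$ queues and $m$ passes suffice is $(1+o(1))\ln N/\ln\ln N$.
\item A forward-only damper needs $k+s\ge\log_2N$. If $\ln N\ge8$ and $2\le k\le\ln N/\ln\ln N$, it needs at least $kB/8$ passes, whereas the optimum is $\Theta(B)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Dampers with Processing Time}\label{sec:paced}

The previous damper makes many moves at one instant. If moves take time, new packets arrive during a sort, and the lower levels can no longer lend their queues. We therefore reserve queues for sorting. Giving a large sorter to every level would use too many queues. We give large sorters to a few levels and binary sorters to some more, and a packet descends until it meets one.

\subsection{Loops and Sorters}

Take $w/2$ as the time unit, and call $[t,t+1)$ \emph{slot} $t$ for integer $t$. A packet arrives in slot $a=\floor{Q}$ and is due in slot $d=\floor{\tilde E}$. Releasing it anywhere in slot $d$ meets the tolerances $(w/2,w/2)$.

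For an integer $P\ge1$, the \emph{$P$-frame} number $f$ is the half-open interval of length $P$ that starts at $fP-4(P-1)$. The \emph{$P$-window} of a packet is the $P$-frame number $\floor{d/P}$. Its $1$-window is slot $d$, and its coarser windows come earlier.

The damper is made of two kinds of units. Their work is divided into \emph{jobs}. A job belongs to a frame: it becomes available at the start of the frame, and its deadline is the end of the frame.

A \emph{loop} of period $P$ is one queue. Its job in a $P$-frame moves once each packet that is in the queue at the start of the frame. If the frame is the $P$-window of the packet, the packet leaves the loop. Otherwise it is re-appended.

A \emph{sorter} of radix $q\ge2$ from $P$ to $P'$, where $P'$ is a proper divisor of $P$, has an input queue, $q$ work queues and an output queue. Packets enter it during their $P$-windows. Its \emph{sort job} in a $P$-frame takes the packets that entered in the previous $P$-frame, radix sorts them by $\floor{d/P'}$, and appends them to the output queue. Its \emph{output job} in a $P'$-frame removes from the head of the output queue the packets whose $P'$-window is that frame.

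\subsection{Composition of the Units}

The parameters are integers $b,q\ge2$ and $L,g,G\ge1$, such that $b^L\ge N$ and $g$ divides $G$. For $0\le i<L$, loop $i$ has period $b^i$. A packet with $d=a$ is released at once. Any other packet enters loop $i$ for the largest $i$ with $d-a>5(b^i-1)$.

A packet \emph{exits at level $i$} when it leaves loop $i$, or a sorter with $P'=b^i$. The same move then sends it on, according to the first rule that applies.
\begin{enumerate}
\item If $i=0$, it is released.
\item If $G$ divides $i$, it enters a sorter of radix $q$ from $b^i$ to $1$.
\item If $g$ divides $i$, it enters a sorter of radix $2$ from $b^i$ to $b^j$, where $j=G\floor{i/G}$.
\item Otherwise it enters loop $i-1$.
\end{enumerate}
There is one sorter for each level to which rule 2 or 3 applies. A single processor makes the moves, at evenly spaced instants. At each instant it serves an available unfinished job with the earliest deadline, if there is one.

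\begin{theorem}\label{thm:paced}
Let $k\ge2$ and $\beta=\ceil{\log_2B}$. There are parameters for which this damper has at most $k$ queues, and an integer
\[ s=O\bigl(A+B\min\{k,\beta\}\bigr), \]
such that the following holds for every $\lambda$. If the instants of the processor are $w/(16\lambda s)$ apart, then on every input with load $\lambda$ the damper meets the tolerances $(w/2,w/2)$ with at most $s$ passes per packet. Its speed is $16\lambda s$.
\end{theorem}

The proof is in Appendix~\ref{app:paced}. It has three steps. We check that the damper is correct if all jobs meet their deadlines, we show that they do, and we choose the parameters.

\begin{corollary}\label{cor:speed}
Suppose that dampers must serve all inputs with spacing $w$, and let $k\ge2$.
\begin{enumerate}
\item With $k$ queues, passes and speed are each $\Omega(A+B)$. With $2k$ queues, both can be $O(A+B)$ at once.
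\item Both can be $O(A+B)$ with $k$ queues if $k$ is fixed, or if $k\ge(1+\gamma)\ln N/\ln\ln N$ for a fixed $\gamma>0$. Here the constant depends on $k$ or on $\gamma$.
\item As $N\to\infty$, the least possible value of $\max\{k,s,\sigma\}$ is $\Theta(\log N/\log\log N)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Numerical Evaluation}\label{sec:eval}

We take the parameters of Example~1 in \cite{ML}: $K=2$, $\delta=252~\mu$s, $\epsilon=50$~ns, $\nu=0$, $\rho-1=10^{-4}$ and $\eta=2$~ns. Then $J\approx252~\mu$s, and \eqref{eq:ML} is about $w+0.26~\mu$s. That example uses RCSP with $w\approx1~\mu$s.

A natural target is $N=5000$, that is $w\approx50$~ns, where the tolerance is about equal to the drift term $2(\rho-1)\delta$. The jitter bound is then about $0.31~\mu$s instead of $1.26~\mu$s. Suppose that the damper must accept all inputs with spacing $w$. By \eqref{eq:routes}, a single-pass damper needs at least $2499$ queues. On the same traffic, a single-pass damper with eight queues has a tolerance above $27~\mu$s. Table~\ref{tab:passes} shows that eight queues reach the target with eleven passes if moves take no time, and that no controller reaches it with three.

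\begin{table}[h]
\centering
\caption{Passes per packet for $N=5000$ and spacing $w$.}
\label{tab:passes}
\begin{tabular}{|l|c|c|c|}
\hline
Number of queues & 4 & 8 & 16\\
\hline
Necessary (Theorem~\ref{thm:passes}) & 6 & 4 & 3\\
Sufficient (Theorem~\ref{thm:ideal}) & 28 & 11 & 8\\
\hline
\end{tabular}
\end{table}

At this size our bounds do not yet separate Theorem~\ref{thm:ideal} from all forward-only dampers; that separation is asymptotic. The constants in Theorem~\ref{thm:paced} are large, and we have not tried to optimize them.

\section{Conclusion}\label{sec:conclusion}

The tolerance in the jitter bound of \cite{ML} has a definite cost when the damper is built from $k\ge2$ FIFO queues and packets can arrive out of order. Without processing time, this cost is $\Theta(N^{1/k}+\log_kN)$ passes per packet, and timing wheels do not attain it in general. With processing time and bounded load, we have determined the passes and the speed up to a factor $O(\min\{k,1+\log N^{1/k}\})$. Whether this factor can be removed without adding queues remains open.

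\appendices
\section{Proofs}

\subsection{Lemmas on FIFO Queues}

\begin{lemma}\label{lem:fifo}
(a) If a packet arrives strictly before another one and is released strictly after it, their routes differ.

(b) If two passes occupy time intervals $[x,y]$ and $[x',y']$ with $x<x'\le y'<y$, they are in different queues.
\end{lemma}
\begin{proof}
Two packets leave a queue in the order in which they entered it. This gives (b). By induction on the passes, two packets with the same route keep their order up to their release, which gives (a).
\end{proof}

\begin{lemma}[Radix sorting]\label{lem:radix}
Let $z,R\ge2$. Packets with keys in $\{0,\dots,R-1\}$ are fed one at a time to $z$ initially empty queues. They can be taken out in order of key after $\ceil{\log_zR}$ passes each through these queues.
\end{lemma}
\begin{proof}
Write the keys in base $z$, and append each packet to the queue named by its least significant digit. For each further digit, first note the lengths of the queues. Then visit the queues in order, and move the noted number of packets from each, every packet going to the queue named by this digit. The noted packets are ahead of the newly appended ones, so every packet moves exactly once. By induction, after $j$ digits, reading the queues in order lists the packets by key modulo $z^j$.
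\end{proof}

\subsection{Proof of Theorem~\ref{thm:passes}}\label{app:passes}

\textbf{Proof of \eqref{eq:routes} and \eqref{eq:forward}.} Let $n=\ceil{J/(w+\tau)}$. Since $(n-1)(w+\tau)<J$, there is $w'>w$ with $(n-1)(w'+\tau)\le J$. For $0\le i<n$, let packet $i$ arrive at time $i\tau$ with header $J-i(w'+\tau)$. Its theoretical eligibility time is $J-iw'$. This input has spacing $\tau$. As $w'>w$, the packets are released in strictly reversed order, so by Lemma~\ref{lem:fifo}(a) their $n$ routes are distinct. There are $1+k+\dots+k^s$ routes of length at most $s$, and $\binom{k+s}{k}$ of them are non-decreasing.

\textbf{Proof of \eqref{eq:scales}.} We may assume $s\ge3$ and $w=1$. Let $h_0=2$. For $j\ge1$, let $h_j$ be the least multiple of $2^{j+1}$ with
\begin{equation}\label{eq:h}
h_j-1>s(h_{j-1}+2^j+1).
\end{equation}
Then $h_j\le sh_{j-1}+(s+2)2^j+s+1$. Dividing by $s^j$ and summing over $j$ gives
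\[ \frac{h_k}{s^k}<2+\frac{2(s+2)}{s-2}+\frac{s+1}{s-1}\le14. \]
Suppose that $J\ge14s^k$, so that $h_0,\dots,h_k$ are valid headers.

For $0\le j\le k$, let a packet of \emph{class} $j$, with header $h_j$, arrive at every odd multiple of $2^j$ in $[1,2^k+h_k+1]$. Its theoretical eligibility time is again an odd multiple of $2^j$. The arrival times are thus distinct integers, and so are the theoretical eligibility times. The input has spacing $1\ge\tau$.

Start with the packet of class $k$ that arrives at $2^k$. It is released by time $2^k+h_k+1$. Suppose that we have chosen a packet of class $j\ge1$ that stays within $[2^k,2^k+h_k+1]$. It stays for at least $h_j-1$. By \eqref{eq:h}, one of its passes $[x,y]$ satisfies
\[ y-x>h_{j-1}+2^j+1. \]
Packets of class $j-1$ arrive every $2^j$ time units, so one arrives in $(x,x+2^j]$. It is released by time $x+2^j+h_{j-1}+1<y$. We choose this packet next; all its passes lie strictly inside $[x,y]$.

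The packet of class $0$ that we finally reach stays for at least one time unit, so it makes a pass. We have found $k+1$ strictly nested passes. By Lemma~\ref{lem:fifo}(b) they are in $k+1$ different queues, a contradiction.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:speed}}\label{app:speed}

Let $w=1$ and $n=\floor{N/3}\ge1$. For $1\le i\le n$, let packet $i$ arrive at time $-i$ with header $3i$. This input has spacing $1$. Packet $i$ is released in
\[ [2i-\tolL,2i+\tolU]\subseteq[2i-1,2i+1]. \]
The packets are thus released in strictly reversed order, and all are stored at time $0$. In particular, $\sigma\ge1$.

Consider the queues just after all events at time $0$, and take the smallest packet index in each non-empty queue. Call these indices $1=i_1<\dots<i_r$, where $r\le k$, and set $i_{r+1}=n+1$.

Let $i_j<i<i_{j+1}$. Packet $i$ shares its queue with a packet of index at most $i_j$, whose current pass lies in $I_j=[-i_j,2i_j+1]$. Packet $i$ arrived before $I_j$. By Lemma~\ref{lem:fifo}(b), it must be moved during $I_j$. The interval $I_j$ is covered by $3i_j+2$ half-open unit intervals, hence
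\[ i_{j+1}-i_j-1\le\sigma(3i_j+2). \]
Since $\sigma\ge1$, this implies $i_{j+1}+1\le(3\sigma+1)(i_j+1)$. Therefore $n+2\le2(3\sigma+1)^k$, and $N<3(n+1)<6(3\sigma+1)^k$.

For the second inequality, the $n$ routes are distinct by Lemma~\ref{lem:fifo}(a). Fewer than $2k^\ell$ routes have length at most $\ell$, so the $i$-th shortest has length more than $\log_k(i/2)$. The total number of moves is thus at least
\[ \log_k\frac{n!}{2^n}\ge n\log_k\frac{n}{2e}. \]
All moves occur in $[-n,2n+1]$, so there are at most $\sigma(3n+2)\le5\sigma n$ of them. Hence $n\le2e\,k^{5\sigma}$, and $N<3(n+1)<20k^{5\sigma}$.

Finally, $B<\sqrt6\,(3\sigma+1)<10\sigma$ and $A<5\sigma+\log_220<10\sigma$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ideal}}\label{app:ideal}

\textbf{Correctness.} A packet released on arrival has $Q\le\tilde E<d+1\le Q+1$, so it meets the tolerances $(1,0)$. Any other packet meets them if it is released at $d$. We show by induction that the following hold after the moves at each integer time $t$.
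\begin{itemize}
\item[(i)] The queued packets with $d\le t$ have been released, each at its due time.
\item[(ii)] Every stored packet is in the queue of its level.
\item[(iii)] For $1\le j<L$, let $t_j$ be the first multiple of $b^j$ strictly after $t$. The packets of queue $j$ with $d<t_j$ form a prefix of the queue, sorted by due time.
\end{itemize}
These hold before the first arrival. Assume them at $t-1$, and let $t$ have rank $i$. A packet that is stored just before the moves at $t$ has $Q<t\le d$. Its interval $(Q,d]$ contains the multiple $t$ of $b^i$, so its level is at least $i$. Hence the queues $0,\dots,i-1$ and $L,\dots,k-1$ are empty, and step 2 can use them. The sort leaves them empty, which gives (ii).

We check (i) and (iii) for each level $j$. If $j<i$, queue $j$ is empty. If $j=i=0$, step 1 gives (i). If $j=i\ge1$, step 2 creates the sorted prefix and step 3 releases its packets due at $t$. If $j>i$, then $t$ is not a multiple of $b^j$, so $t_j$ is the same for $t-1$ and for $t$. A packet of level $j$ that arrived in $[t-1,t)$ has $d\ge t_j$, because $(Q,d]$ contains a multiple of $b^j$. The sorted prefix is therefore unchanged. It contains all packets of level $j$ that are due at $t$, and step 3 releases them.

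\textbf{Number of passes.} Take a packet of level $i$, and let $c$ be the number of multiples of $b^i$ in $(Q,d]$. If $i<L-1$, none of them is a multiple of $b^{i+1}$, so $c<b$. If $i=L-1$, then $d-Q\le N\le b^L$, so $c\le b$.

If $i=0$, the packet makes $c$ passes. If $i\ge1$, it is far at the first $c-1$ multiples and near at the last one. It is appended to queue $i$ once on arrival, twice each time it is far, and once after the sort. This makes $2c\le2b$ passes, plus those of a single sort.

That sort has keys $d-t\in\{0,\dots,b^i-1\}$ and $z=k-L+i\ge i$ queues. There are three cases.
\begin{itemize}
\item If $z=1$, then $i=1$. Put the near packets in the one queue and go through it $b$ times, taking out one key value each time, in increasing order. This costs at most $b$ passes.
\item If $z=2$, then $i\le2$. Lemma~\ref{lem:radix} gives at most $\ceil{2\log_2b}\le b+1$ passes, since $b^2\le2^{b+1}$.
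\item If $z\ge3$, then $k\ge4$. The function $x/\ln(k-L+x)$ is increasing where $k-L+x\ge3$. Hence
\[ \frac{i\ln b}{\ln z}\le\frac{(L-1)\ln b}{\ln(k-1)}\le\log_{k-1}N, \]
and Lemma~\ref{lem:radix} gives at most $\ceil{\log_{k-1}N}$ passes.\hfill$\square$
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:paced}}\label{app:paced}

The number of queues of the damper is at most
\begin{equation}\label{eq:kbar}
L+(L-1)\Bigl(\frac4g+\frac{q+2}{G}\Bigr).
\end{equation}
Define
\begin{equation}\label{eq:sbar}
s=5bg+\ceil{G\log_2b}+\ceil{(L-1)\log_qb}+4.
\end{equation}
If $g=G=L$, there is no sorter; the damper then has $L$ queues, and we define $s=5bL$ instead. In both cases $s\ge5b$.

\textbf{Step 1: correctness while no deadline is missed.} For a given packet, let $u_P=P\floor{d/P}-4(P-1)$ be the start of its $P$-window. Then
\begin{equation}\label{eq:u}
d-5(P-1)\le u_P\le d.
\end{equation}
If $P'$ is a proper divisor of $P$, then $P'\floor{d/P'}\ge P\floor{d/P}$ and $P'\le P/2$. Therefore
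\begin{equation}\label{eq:gap}
u_{P'}\ge u_P+2P.
\end{equation}

A packet that enters a loop of period $P$ before $u_P$ leaves it during its $P$-window. Indeed, the packets present at the start of a frame are ahead of all those appended later, so the job can move exactly these packets.

Next, consider a sorter from $P$ to $P'$ that all packets enter during their $P$-windows. Those that enter in frame $f$ have $\floor{d/P}=f$. They are at the front of the input queue when frame $f+1$ starts. We apply Lemma~\ref{lem:radix} to their keys $\floor{d/P'}-fP/P'$, which lie in $\{0,\dots,P/P'-1\}$. Successive batches have increasing $f$, so the whole output queue is sorted by $\floor{d/P'}$. A packet reaches the output queue before $u_P+2P$, hence before $u_{P'}$ by \eqref{eq:gap}. It therefore leaves during its $P'$-window. With radix $z$, it makes $\ceil{\log_z(P/P')}+2$ passes in the sorter.

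We now check that packets enter each unit on time. Headers are at most $2N$ time units, so
\[ d-a<2N+1\le5(b^L-1). \]
The first loop $i$ of a packet with $d>a$ thus exists. The packet enters it at time
\[ Q<a+1\le d-5(b^i-1)\le u_{b^i}. \]
By induction on time, every exit at a level $j$ takes place during the $b^j$-window of the packet. This is what a sorter from $b^j$ requires. By \eqref{eq:gap}, it is also early enough for loop $j-1$. The exit at level $0$ is the release, and it takes place in slot $d$.

We also have
\begin{equation}\label{eq:range}
d<t+5b^{i+1}\quad\text{if the packet is in loop $i$ at time $t$.}
\end{equation}
For its first loop, this follows from the maximality of $i$. For a later loop, it follows from $t\ge u_{b^{i+1}}$ and \eqref{eq:u}. Loop $i$ therefore moves the packet only in frames that start in $(d-5b^{i+1},d]$, that is, at most $5b$ times.

A packet visits at most $g$ loops, then at most one sorter of rule 3, then at most one sorter of rule 2. The ratio $P/P'$ is at most $b^G$ for the former and at most $b^{L-1}$ for the latter. The packet thus makes at most $s$ passes.

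All of this holds up to the first missed deadline, if there is one. Up to then, the packets that a job must move are all in place when the job becomes available, so a finished job stays finished.

\textbf{Step 2: no deadline is missed.} The processor has $\mu=8\lambda s$ instants per slot, and at most $\lambda$ packets are due in any slot. Suppose that $t_2$ is the earliest missed deadline. Let $t_1$ be the smallest integer such that all instants in $[t_1,t_2)$ serve jobs with deadline at most $t_2$. The late job is available throughout slot $t_2-1$, so $T=t_2-t_1\ge1$.

At some instant of slot $t_1-1$, no job with deadline at most $t_2$ was waiting. Jobs become available at integer times. Hence every job served in $[t_1,t_2)$ has its frame inside this interval, and that frame has length at most $T$.

We count the moves in $[t_1,t_2)$. Packets with $d<t_1$ have already been released. There are at most $6\lambda T$ packets with $t_1\le d<t_2+5T$, and they account for at most $6\lambda sT$ moves.

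Consider a packet with $d\ge t_2+5T$. A sort job or an output job with a frame of length $P\le T$ moves only packets whose $P$-window has begun. By \eqref{eq:u}, these have $d<t_2+5T$. So our packet can be moved only by a loop $i$ with $b^i\le T$, and \eqref{eq:range} forces $b^{i+1}>T$. At most one loop satisfies both conditions. It has at most $T/b^i$ jobs in the interval. By \eqref{eq:range}, each of them moves at most $5\lambda b^{i+1}$ packets. This adds at most $5\lambda bT\le\lambda sT$ moves.

The interval thus contains at most $7\lambda sT$ moves. But all its $\mu T=8\lambda sT$ instants are used, a contradiction.

\textbf{Step 3: choice of the parameters.} The choice $b=\ceil{B}$ and $g=G=L=k$ uses $k$ queues and gives $s\le10kB$. It remains to obtain $s=O(A+B\beta)$; we then take the better of the two dampers. The first choice already does this if $k\le3$. If $N<16$, the same choice with two queues gives $s\le40$. So assume $k\ge4$ and $N\ge16$, and let $n=\ceil{\log_2N}$. Note that $q=\floor{\sqrt k}$ satisfies $q\ge2$ and $q^3\ge k$.

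\emph{Case 1: $k\le\log_2N$.} Then $B\ge2$. Choose
\begin{gather*}
q=\floor{\sqrt k},\qquad g=6\beta,\qquad G=qg,\\
L=\ceil{k\beta/(\beta+1)},\qquad b=\ceil{N^{1/L}}.
\end{gather*}
As $q+2\le2q$, \eqref{eq:kbar} is at most $1+(L-1)(1+1/\beta)<k+1$. The damper thus has at most $k$ queues. Since $k\beta/(\beta+1)\le L\le k$, we have
\[ 2\le N^{1/L}\le B^{1+1/\beta}\le2B, \]
so $b\le2N^{1/L}\le\min\{4B,N^{2/L}\}$. The terms of \eqref{eq:sbar} satisfy
\begin{align*}
5bg&\le120B\beta,\\
(L-1)\log_qb&\le2\log_qN\le6A,\\
G\log_2b&\le18\sqrt k\,\beta^2\le18\beta(k^{3/4}+\beta^3).
\end{align*}
For the last inequality, distinguish $\beta\le k^{1/4}$ from $\beta>k^{1/4}$. Now $\beta^3=O(B)$. Also $\beta k^{3/4}=O(A)$, because
\[ A=\frac{k\log_2B}{\log_2k}\ge\frac{k\beta}{2\log_2k}. \]
Hence $s=O(A+B\beta)$.

\emph{Case 2: $\log_2N<k\le9n^2$.} Apply Case 1 with only $k'=\floor{\log_2N}\ge4$ queues. We have $N^{1/k'}<4$ and $\log k=O(\log k')$, so $s=O(A+1)$.

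\emph{Case 3: $k>9n^2$.} Choose $b=2$, $L=n$, $g=G=1$ and $q=\floor{\sqrt k}$. Then \eqref{eq:kbar} is at most
\[ n(q+7)\le\sqrt k(\sqrt k+7)/3\le k, \]
and \eqref{eq:sbar} is at most $3A+16$.\hfill$\square$

\subsection{Proofs of Corollaries~\ref{cor:passes} and~\ref{cor:speed}}\label{app:cor}

\textbf{Corollary~\ref{cor:passes}.} We apply Theorem~\ref{thm:passes} with $\tau=w$. Since $N\ge3$, some packet must be stored, so $s\ge1$.

1) Inequality \eqref{eq:routes} gives $N<4k^s$, so $A<s+2$. Inequality \eqref{eq:scales} gives $B<\sqrt{14}\max\{s,3\}$. Hence $s=\Omega(A+B)$. Theorem~\ref{thm:ideal} gives $O(A+B)$, because $b\le2B$ and $\log_{k-1}N\le2A$ for $k\ge4$.

2) The lower bound follows from $N<4m^m$. For the upper bound, fix $\gamma>0$ and let $k=\ceil{(1+\gamma)\ln N/\ln\ln N}$. Then $B\le(\ln N)^{1/(1+\gamma)}=o(k)$ and $\log_{k-1}N=(1+o(1))\ln N/\ln\ln N$. For large $N$, Theorem~\ref{thm:ideal} thus uses at most $k$ passes.

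3) By \eqref{eq:forward}, $N\le2\binom{k+s}{k}\le2^{k+s}$. Also $N\le2(e(k+s)/k)^k$, so for $k\ge2$,
\[ s\ge k\Bigl(\frac{B}{\sqrt2\,e}-1\Bigr)\ge k\Bigl(\frac B4-1\Bigr). \]
In the stated range, $B\ge\ln N\ge8$, which gives $s\ge kB/8$. There we also have $A\le\log_2N\le2B$, so the optimum is $\Theta(B)$ by item 1.\hfill$\square$

\textbf{Corollary~\ref{cor:speed}.} We apply Theorem~\ref{thm:paced} with $\lambda=1$.

1) The lower bounds follow from Theorems~\ref{thm:passes} and~\ref{thm:speed}. Doubling $k$ decreases $A$ and replaces $B$ by $\sqrt B$, and $\sqrt B\,\ceil{\log_2\sqrt B}=O(B)$.

2) The claim is immediate if $k$ is fixed, if $N$ is bounded, or if $B\le2$. Otherwise $k<\log_2N$, so $A\ge\ln N/\ln\log_2N$. As $B\le(\ln N)^{1/(1+\gamma)}$, we get $B\beta=O(A)$, with a constant that depends on $\gamma$.

3) Take $k=\ceil{2\ln N/\ln\ln N}$ in item 2. The lower bound follows from $N<4m^m$ with $m=\max\{k,s\}$.\hfill$\square$

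\begin{thebibliography}{99}

\bibitem{verma} D.~C. Verma, H.~Zhang, and D.~Ferrari, ``Delay jitter control for real-time communication in a packet switching network,'' in \emph{Proc. IEEE TriComm}, 1991.

\bibitem{rcsp} H.~Zhang and D.~Ferrari, ``Rate-controlled static-priority queueing,'' in \emph{Proc. IEEE INFOCOM}, 1993.

\bibitem{cruz} R.~L. Cruz, ``SCED+: Efficient management of quality of service guarantees,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp. 625--634.

\bibitem{ML} E.~Mohammadpour and J.-Y. Le~Boudec, ``Analysis of dampers in time-sensitive networks with non-ideal clocks,'' \emph{IEEE/ACM Trans. Netw.}, 2022. Theorem numbers refer to arXiv:2109.02757.

\bibitem{wheels} G.~Varghese and T.~Lauck, ``Hashed and hierarchical timing wheels: Data structures for the efficient implementation of a timer facility,'' in \emph{Proc. ACM SOSP}, 1987.

\bibitem{jcats} A.~Grigorjew, F.~Metzger, T.~Ho{\ss}feld, J.~Specht, F.-J. G\"otz, F.~Chen, and J.~Schmitt, ``Asynchronous traffic shaping with jitter control,'' technical report, 2020.

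\bibitem{dldn} M.~Y. Naghmouchi, S.~Ren, P.~Medagliani, S.~Martin, and J.~Leguay, ``Scalable damper-based deterministic networking,'' arXiv:2209.12052, 2022.

\bibitem{glbf} T.~Eckert, A.~Clemm, and S.~Bryant, ``gLBF: Per-flow stateless packet forwarding with guaranteed latency and near-synchronous jitter,'' in \emph{Proc. CNSM}, 2021, pp. 578--584.

\bibitem{gearbox} P.~Gao, A.~Dalleggio, Y.~Xu, and H.~J. Chao, ``Gearbox: A hierarchical packet scheduler for approximate weighted fair queuing,'' in \emph{Proc. USENIX NSDI}, 2022.

\bibitem{sifter} P.~Gao, A.~Dalleggio, J.~Liu, C.~Peng, Y.~Xu, and H.~J. Chao, ``Sifter: An inversion-free and large-capacity programmable packet scheduler,'' in \emph{Proc. USENIX NSDI}, 2024.

\bibitem{cheng} J.~Cheng, C.-S. Chang, S.-H. Yang, T.-H. Chao, D.-S. Lee, and C.-M. Lien, ``Constructions of optical queues with a limited number of recirculations, Part I: Greedy constructions,'' arXiv:1004.4070, 2010.

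\bibitem{tarjan} R.~Tarjan, ``Sorting using networks of queues and stacks,'' \emph{J. ACM}, vol.~19, no.~2, pp. 341--346, 1972.

\bibitem{huhne} M.~H\"uhne, ``On the power of several queues,'' \emph{Theoret. Comput. Sci.}, vol. 113, 1993.

\bibitem{petersen} H.~Petersen and J.~M. Robson, ``Efficient simulations by queue machines,'' in \emph{Proc. ICALP}, LNCS 1443, 1998.

\bibitem{munro} J.~I. Munro, R.~Peng, S.~Wild, and L.~Zhang, ``Dynamic optimality refuted -- for tournament heaps,'' arXiv:1908.00563, 2019.

\bibitem{knuth} D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}, 2nd~ed. Addison-Wesley, 1998, Section 5.2.5.

\bibitem{liu} C.~L. Liu and J.~W. Layland, ``Scheduling algorithms for multiprogramming in a hard-real-time environment,'' \emph{J. ACM}, vol.~20, no.~1, pp. 46--61, 1973.

\bibitem{baruah} S.~K. Baruah, A.~K. Mok, and L.~E. Rosier, ``Preemptively scheduling hard-real-time sporadic tasks on one processor,'' in \emph{Proc. IEEE RTSS}, 1990.

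\end{thebibliography}

\end{document}
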